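\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\ha}{\hat a}
\newcommand{\hF}{\hat F}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SAA}{\mathrm{SAA}}
\newcommand{\bPhi}{\bar\Phi}

\title{Data-driven Newsvendor: Exact Minimax Constants\\ along the Spectrum of Regrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A newsvendor who sees only $n$ samples of demand usually orders the empirical critical quantile, a rule known as Sample Average Approximation (SAA).
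Chen and Ma showed that SAA has regret of order $n^{-(\beta+2)/(2\beta+2)}$ on $(\beta,\gamma,\zeta)$-clustered distributions, and that no algorithm has a better exponent.
We determine the minimax regret up to a factor $1+o(1)$, for every finite $\beta$ and in all four of their variants: additive or multiplicative regret, at high confidence or in expectation.
SAA is suboptimal in each variant.
At high confidence the optimal constant is explicit, and it is attained by a simple algorithm that knows none of $\beta,\gamma,\zeta$. SAA needs between $1.6$ and $4$ times as many samples for the same guarantee.
This follows from finite-sample upper and lower bounds that hold for any concave modulus of clustering.
In expectation, the optimal constant is the value of a one-dimensional Gaussian problem.

\textbf{Keywords}: Newsvendor, clustered distributions, minimax regret, sharp constants
\end{abstract}

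\section{Introduction}

A decision that is computed from data costs more, on average, than one computed from the true distribution. Newsvendor is the basic model in which to study this cost. An order $a$ is placed before a demand $Z\sim F$ is revealed, and the expected loss is
\[
L(a)=\bE\big[q(Z-a)_++(1-q)(a-Z)_+\big],
\]
where $q\in(0,1)$ is the \textit{critical quantile}. The order $a^*=\inf\{a:F(a)\ge q\}$ is optimal.
A data-driven algorithm sees $n$ independent samples from $F$ and returns an order $\ha$. Its \textit{additive regret} is $L(\ha)-L(a^*)$, and dividing by $L(a^*)$ gives its \textit{multiplicative regret}. Either can be controlled with probability $1-\delta$ or in expectation.

A line of work starting with \citet{levi2007provably} shows that Sample Average Approximation (SAA), which orders the empirical $q$-quantile, has the best possible rate in $n$. A rate does not tell us how many samples a guarantee requires, or whether another algorithm could manage with fewer. We answer these two questions.

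\subsection{Existing and New Results}

We work with the distribution classes of \citet{chen2024}.

\begin{definition}
For $\beta\in[0,\infty)$ and $\gamma,\zeta>0$, a CDF $F$ is \textit{$(\beta,\gamma,\zeta)$-clustered} if $|F(a)-q|\ge(\gamma|a-a^*|)^{\beta+1}$ whenever $|a-a^*|\le\zeta$.
\end{definition}

Atoms are allowed, as they are in the hard instances of Chen and Ma. Throughout, we write
\[
s=\frac1{\beta+1},\qquad \sigma^2=q(1-q),\qquad u_0=(\gamma\zeta)^{\beta+1},\qquad r_n=\frac1\gamma\Big(\frac{\sigma}{\sqrt n}\Big)^{1+s},
\]
and we keep their standing assumption $u_0\le\min\{q,1-q\}$.

Chen and Ma prove that SAA has regret $O((\log(1/\delta)/n)^{(1+s)/2})$ with probability $1-\delta$ and $O(n^{-(1+s)/2})$ in expectation. They also prove that every algorithm has regret $\Omega(n^{-(1+s)/2})$ with probability $1/3$. These bounds agree in $n$, but not in $\delta$, in $q$, or in the constant. At $q=0.9$ and $\beta=0$, their upper and lower bounds on expected regret are more than a factor of $20{,}000$ apart. \citet{lyu2024} obtain the right order in the parameters of a density lower bound, and extend the clustered rates to convex costs. To our knowledge, the leading minimax constant was not known for any clustered class.

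Three constants appear in our result. Let $\xi$ be standard normal, with density $\phi$ and upper tail $\bPhi$, and let $z_\delta=\bPhi^{-1}(\delta)$. Define
\begin{equation}\label{eq:constants}
\kappa_s=\int_1^{3/2}u^s\,du,\qquad
S_s=2\int_0^\infty u^s\big(u\phi(u)-\bPhi(u)\big)_+du,\qquad
M_s=\sup_{T,\theta}\ \bE\int_{\bE[\theta\mid\theta+\xi]}^{\theta}T(u)\,du .
\end{equation}
The supremum is over nondecreasing functions $T$ on an interval $(-K,K)$, with $K$ arbitrary, and over finitely supported random variables $\theta$ independent of $\xi$. Every value of $\theta$ must lie in $(-K,K)$ and satisfy $|T(u)-T(\theta)|\le|u-\theta|^s$ for all $u$.

For an algorithm, let $\cQ$ be the worst case over clustered $F$ of the $(1-\delta)$-quantile of its additive regret. Let $\cR$ be its worst-case expected additive regret over clustered $F$ with mean at most a fixed $\mu>0$. A star denotes the infimum over all randomized algorithms, which may know every parameter.

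\begin{theorem}\label{thm:main}
Fix $q\in(0,1)$, $\beta\in[0,\infty)$ and $\gamma,\zeta>0$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] Let $\delta\in(0,1/2)$ be fixed, or let $\delta\to0$ with $\log(1/\delta)=o(n)$. Then
\[
(\kappa_s-o(1))\,z_{\delta}^{1+s}\,r_n\le \cQ^*\le(\kappa_s+o(1))\,z_{\delta/2}^{1+s}\,r_n,
\qquad \cQ^{\SAA}\sim z_{\delta/2}^{1+s}\,r_n .
\]
The upper bound on $\cQ^*$ is achieved by an algorithm that is given only $q$ and $\delta$. It is asymptotically exact if $\beta=0$. It is also exact for every $\beta$ if $\delta\to0$, in which case
\[
\cQ^*\sim\frac{\beta+1}{\beta+2}\left[\Big(\frac32\Big)^{\frac{\beta+2}{\beta+1}}-1\right]\frac1\gamma\left(\frac{2q(1-q)\log(1/\delta)}{n}\right)^{\frac{\beta+2}{2\beta+2}}.
\]
\item[(b)] We have $\cR^*\sim M_s\,r_n$ and $\cR^{\SAA}\sim S_s\,r_n$. Moreover $0<M_s<S_s$ for every $\beta$, and $M_s/S_s\to1/2$ as $\beta\to\infty$.
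\item[(c)] Fix $\tau\in(0,\min\{q,1-q\}-u_0)$. Parts (a) and (b) hold for multiplicative regret over the clustered $F$ with $F(a^*-\zeta)\ge\tau$ and $F(a^*+\zeta)\le1-\tau$, with $r_n$ replaced by $r_n/(\zeta\tau)$ and with no bound $\mu$ on the mean.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
& High probability ($\delta\to0$) & Expectation\\ \hline
Upper bound for SAA \citep{chen2024} & $(\frac12\log\frac1\delta)^{(1+s)/2}$ & $2^{-s}(s+e^{-1/2})$\\
Lower bound \citep{chen2024} & $\frac18(\sigma^2/3)^{1+s}$ & $\frac1{24}(\sigma^2/3)^{1+s}$\\ \hline
Exact value for SAA (\textbf{new}) & $(2\sigma^2\log\frac1\delta)^{(1+s)/2}$ & $S_s\,\sigma^{1+s}$\\
Exact minimax value (\textbf{new}) & $\kappa_s(2\sigma^2\log\frac1\delta)^{(1+s)/2}$ & $M_s\,\sigma^{1+s}$\\ \hline
\end{tabular}
\caption{Leading coefficient of $\gamma^{-1}n^{-(1+s)/2}$ in the additive regret. The earlier lower bound is shown for $\gamma\ge1$. The earlier expectation upper bound has a further term of order $\mu/n$.}
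\label{tab:results}
\end{table}

Table~\ref{tab:results} compares these results with the earlier ones. At high confidence, SAA needs $\kappa_s^{-2/(1+s)}$ times as many samples as the optimal algorithm. This factor is $1.6$ at $\beta=0$, about $2.18$ at $\beta=1$, and tends to $4$ as $\beta\to\infty$.

\paragraph{Technical highlights.}
Part (a) comes from a more general statement. Suppose that an error $u$ in the quantile level moves the order by at most $\omega(u)$, for a concave function $\omega$, and that the CDF is known to within $\eps$. Then SAA can lose $\eps\,\omega(\eps)$, while the best possible guarantee is
\[
\int_\eps^{3\eps/2}\omega(u)\,du .
\]
The upper bound rests on an inequality between the overstocking cost under one plausible distribution and the understocking cost under another (Lemma~\ref{lem:key}). The two distributions may have different scales, which is why the algorithm does not need $\gamma$. The lower bound uses a pair of distributions for which this inequality is tight. In expectation, the difficulty is that the loss function of the limiting Gaussian problem is itself unknown. We read it off the order statistics and apply one decision rule that is nearly optimal for all such loss functions at once.

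\paragraph{High-level takeaway.}
SAA uses a single order statistic, but the gaps between its neighbors also carry information. They show which candidates for $a^*$ are compatible with clustering, and how expensive an error in each direction would be. Using them improves the worst-case guarantee at first order.

\subsection{Further Related Work}

\paragraph{Exact analyses of Newsvendor.}
For unrestricted distributions, \citet{besbes2023} find the exact minimax expected multiplicative regret, and \citet{kumar2026} treat additive regret with bounded, possibly censored, demand. The uncensored worst cases there are Bernoulli distributions, and \citet{besbes2023} find that SAA has the optimal leading constant. Our hard instances are not Bernoulli, and SAA loses this optimality. Rates under density assumptions appear in \citet{lin2022}. Variance-sensitive bounds for SAA go back to \citet{levi2015}.

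\paragraph{Minimax theory.}
Passing from a statistical problem to a deterministic one with bounded noise is the idea of optimal recovery \citep{donoho1994}. Newsvendor regret over Kolmogorov balls, without clustering, is studied by \citet{besbes2022}. Two-point lower bounds with the right order in $\delta$ are developed by \citet{ma2024}. Part (b) builds on the local asymptotic theory of H\'ajek and Le Cam \citep{vaart1998}. \citet{yang2026} express local minimax regret in linear stochastic optimization as a Jensen gap. The expectation in $M_s$ is a gap of that kind; the difference is that our convex function is unknown to the algorithm and is also chosen adversarially. A condition close to clustering appears in \citet{steinwart2011}.

\section{Preliminaries}

Demand is nonnegative with finite mean, and $F^{-1}(u)=\inf\{a:F(a)\ge u\}$. Thus $F^{-1}(u)\le z$ if and only if $u\le F(z)$. We use the standard formula
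\begin{equation}\label{eq:loss}
L(a)=\int_0^a(1-q)F(z)\,dz+\int_a^\infty q(1-F(z))\,dz .
\end{equation}
By \eqref{eq:loss} and Fubini's theorem, the additive regret $R_F(a)=L(a)-L(a^*)$ is the convex function
\begin{equation}\label{eq:regret}
R_F(a)=\int_{a^*}^a(F(z)-q)\,dz=\int_q^1(a-F^{-1}(u))_+\,du+\int_0^q(F^{-1}(u)-a)_+\,du .
\end{equation}

\paragraph{Clustering in the quantile space.}
For $0<u<\min\{q,1-q\}$, let
\[
\Delta_F(u)=\max\{F^{-1}(q+u)-a^*,\ a^*-F^{-1}(q-u)\}.
\]
Chen and Ma use this function in their simulations as a proxy for $\beta$. From \eqref{eq:regret},
\begin{equation}\label{eq:box}
R_F(a)\le u\,\Delta_F(u)\qquad\text{for all }a\in[F^{-1}(q-u),F^{-1}(q+u)].
\end{equation}
Clustering says that $F(a^*+u^s/\gamma)\ge q+u$ and $F(a^*-u^s/\gamma)\le q-u$ for $0<u\le u_0$. Since $u^s$ is continuous and strictly increasing, inverting these inequalities gives
\begin{equation}\label{eq:clustered}
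F\text{ is $(\beta,\gamma,\zeta)$-clustered}\iff \Delta_F(u)\le u^s/\gamma\ \text{ for all }u\in(0,u_0).
\end{equation}
A \textit{modulus} is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Every modulus is subadditive and satisfies $\omega(cu)\le c\,\omega(u)$ for $c\ge1$. We set $V_\omega(\eps)=\int_\eps^{3\eps/2}\omega(u)\,du$, which equals $\kappa_s\eps^{1+s}$ when $\omega(u)=u^s$.

\paragraph{The samples.}
Write the samples as $F^{-1}(U_i)$, where $U_1,\dots,U_n$ are independent uniform variables with empirical CDF $G_n$. The empirical CDF of demand satisfies $\hF=G_n\circ F$ and $\hF^{-1}=F^{-1}\circ G_n^{-1}$. SAA orders $\hF^{-1}(q)$. For $0<2\eps\le\min\{q,1-q\}$, let $E_\eps$ be the event that
\[
G_n(u)>u-\eps\ \text{ for all }u\in[q,q+2\eps],\qquad G_n(u)<u+\eps\ \text{ for all }u\in[q-2\eps,q].
\]

\begin{lemma}\label{lem:conc}
We have $\Pr[E_\eps]\ge1-\delta$ if $\eps=\sqrt{\log(2/\delta)/(2n)}$. The same holds if
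\begin{equation}\label{eq:radius}
n\ge\frac{200\log(2/\delta)}{\sigma^2}\qquad\text{and}\qquad\eps=\sqrt{\frac{2\sigma^2\log(2/\delta)}n}+\frac{4\log(2/\delta)}n .
\end{equation}
In both regimes of Theorem~\ref{thm:main}(a), there are radii $\eps_n\sim z_{\delta/2}\,\sigma/\sqrt n$, depending only on $n,q,\delta$, such that $\Pr[E_{\eps_n}]\ge1-\delta$ for large $n$.
\end{lemma}

This lemma uses standard tools and is proved in Appendix~\ref{app:conc}.

\section{High-probability Upper Bounds}\label{sec:hp}

Our algorithm takes a radius $\eps$ and a modulus $\omega$. It first forms
\[
a_-=\inf\{z:\hF(z)>q-\eps\},\qquad a_+=\inf\{z:\hF(z)\ge q+\eps\},\qquad g(z)=\hF(z)-q+\eps .
\]
On $[a_-,a_+)$, $g$ is a nondecreasing step function with values in $(0,2\eps)$. Let
\[
\lambda(b)=\sup_{z\in[b,a_+)}\frac{z-b}{\omega(g(z))}\quad\text{for }b\in[a_-,a_+),\qquad\lambda(a_+)=0 .
\]
The \textit{hedged order} $\ha_\omega$ is the point of $[a_-,a_+]$ that satisfies
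\begin{equation}\label{eq:alg}
\int_{a_-}^{\ha_\omega}g(z)\,dz=\min_{b\in[a_-,a_+]}\left\{\int_{a_-}^bg(z)\,dz+V_\omega(\eps)\,\lambda(b)\right\}.
\end{equation}
The function being minimized is convex and piecewise linear. Its minimum lies between $0$ and its value $\int_{a_-}^{a_+}g$ at $b=a_+$, so $\ha_\omega$ exists and is unique. Multiplying $\omega$ by a constant does not change $\ha_\omega$.

To interpret \eqref{eq:alg}, suppose that $a^*=b$. Then ordering $a\ge b$ costs at most $\int_b^ag$, and the data show that $\Delta_F/\omega$ must reach $\lambda(b)$. The algorithm orders as much as it can while keeping this cost within $V_\omega(\eps)\lambda(b)$ for every $b$. The next theorem shows that this also controls understocking.

\begin{theorem}\label{thm:hp}
On the event $E_\eps$, for every distribution $F$ and every modulus $\omega$,
\[
R_F(\ha_\omega)\le\left(\int_\eps^{3\eps/2}\omega(u)\,du\right)\sup_{0<u<2\eps}\frac{\Delta_F(u)}{\omega(u)} .
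\]
In particular, let $\omega(u)=u^s$, let $\eps$ be either explicit radius in Lemma~\ref{lem:conc}, and suppose $2\eps\le u_0$. Then $R_F(\ha_\omega)\le\kappa_s\,\eps^{1+s}/\gamma$ with probability at least $1-\delta$, for every $(\beta,\gamma,\zeta)$-clustered $F$.
\end{theorem}

With the first radius, this is the bound of \citet{chen2024} multiplied by $\kappa_s\in(1/2,5/8]$, and it applies once $n$ is four times their threshold. The radius \eqref{eq:radius} gains a further factor of about $(4q(1-q))^{(1+s)/2}$. The main step of the proof is the following inequality.

\begin{lemma}\label{lem:key}
Let $b_1\le a<b_2$, let $g:[b_1,b_2)\to(0,2\eps)$ be nondecreasing, and let $\lambda_1,\lambda_2\ge0$ satisfy
\[
z-b_1\le\lambda_1\,\omega(g(z)),\qquad b_2-z\le\lambda_2\,\omega(2\eps-g(z))\qquad\text{for all }z\in[b_1,b_2).
\]
If $\int_{b_1}^ag\ge\lambda_1V_\omega(\eps)$, then $\int_a^{b_2}(2\eps-g)\le\lambda_2V_\omega(\eps)$.
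\end{lemma}

\begin{proof}
Replacing $g$ by $g/(2\eps)$ and $\omega$ by $\omega(2\eps\,\cdot)$, we may assume $2\eps=1$. Then
\[
V:=V_\omega(\eps)=\frac14\int_0^1\omega\Big(\frac12+\frac v4\Big)dv .
\]
Let $t=g(a)\in(0,1)$. It suffices to show that
\begin{equation}\label{eq:weighted}
W:=(1-t)\int_{b_1}^ag+t\int_a^{b_2}(1-g)\le\big((1-t)\lambda_1+t\lambda_2\big)V .
\end{equation}

\paragraph{Passing to the inverse of $g$.}
For $u\in(0,1)$, let $Q(u)$ be $b_1$ plus the length of $\{z:g(z)<u\}$. Then $g<u$ to the left of $Q(u)$ and $g\ge u$ to its right. The hypotheses therefore give $Q(u)-b_1\le\lambda_1\omega(u)$ and $b_2-Q(u)\le\lambda_2\omega(1-u)$. Hence
\begin{equation}\label{eq:twobounds}
Q(u')-Q(u)\le\min\{\lambda_1\omega(u'),\ \lambda_2\omega(1-u)\}\qquad\text{for all }u,u'\in(0,1).
\end{equation}
By Fubini's theorem, $\int_{b_1}^ag=\int_0^t(a-Q(u))\,du$ and $\int_a^{b_2}(1-g)=\int_t^1(Q(u)-a)\,du$. The terms in $a$ cancel in $W$, leaving
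\[
W=t(1-t)\int_0^1\big[Q(t+(1-t)y)-Q(ty)\big]\,dy .
\]
Fix $x\in[0,1]$. Use the first bound in \eqref{eq:twobounds} for $y\le x$ and the second for $y>x$. After substituting $1-y$ for $y$ in the second part, we obtain
\[
W\le(1-t)\lambda_1\,I(t,x)+t\lambda_2\,I(1-t,1-x),\qquad I(t,x):=tx\int_0^1\omega\big(t+(1-t)xv\big)\,dv .
\]
Since $I(t,0)=I(1-t,0)=0$, continuity lets us choose $x$ so that $I(t,x)$ and $I(1-t,1-x)$ have a common value $I$. It remains to prove $I\le V$.

\paragraph{Bounding the common value.}
Let $c=(1-t)x+t(1-x)$, so that $1-c=tx+(1-t)(1-x)$. The AM--GM inequality, applied to each of these sums, gives $\sqrt{t(1-t)x(1-x)}\le\frac12\min\{c,1-c\}$. Therefore
\begin{align*}
I=\sqrt{I(t,x)\,I(1-t,1-x)}
&\le\frac{\min\{c,1-c\}}2\int_0^1\frac{\omega(t+(1-t)xv)+\omega(1-t+t(1-x)v)}2\,dv\\
&\le\frac{\min\{c,1-c\}}2\int_0^1\omega\Big(\frac12+\frac{cv}2\Big)dv,
\end{align*}
where the first inequality applies AM--GM to the two integrals and the second uses concavity. If $c\le1/2$, the last expression is at most $V$ by monotonicity. If $c>1/2$, then $\omega(\frac12+\frac{cv}2)\le2c\,\omega(\frac12+\frac v4)$, so it is at most $4c(1-c)V\le V$. This proves \eqref{eq:weighted}.
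\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Let $\Lambda$ be the supremum in the statement, which we may assume finite. Write $V=V_\omega(\eps)$ and $\ha=\ha_\omega$. Since $\hF=G_n\circ F$ and $G_n$ is nondecreasing, on $E_\eps$ we have
\[
\hF(z)>\min\{F(z),q+2\eps\}-\eps\ \ \text{ for }z\ge a^*,\qquad
\hF(z)<\max\{F(z),q-2\eps\}+\eps\ \ \text{ for }z<a^* .
\]
These inequalities imply $a_-\le a^*\le a_+$. Because $0<g<2\eps$ on $[a_-,a_+)$, they also imply
\begin{equation}\label{eq:band}
F(z)-q<g(z)\ \text{ on }[a^*,a_+),\qquad q-F(z)<2\eps-g(z)\ \text{ on }[a_-,a^*).
\end{equation}
The first part of \eqref{eq:band} gives $z<F^{-1}(q+g(z))$, and the second gives $z\ge F^{-1}(q-(2\eps-g(z)))$. By the definition of $\Lambda$,
\begin{equation}\label{eq:dist}
z-a^*\le\Lambda\,\omega(g(z))\ \text{ on }[a^*,a_+),\qquad a^*-z\le\Lambda\,\omega(2\eps-g(z))\ \text{ on }[a_-,a^*).
\end{equation}

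\paragraph{Case 1: $\ha\ge a^*$.}
We have $R_F(\ha)\le\int_{a^*}^{\ha}g\le V\lambda(a^*)\le V\Lambda$. The three steps use \eqref{eq:band}, the choice $b=a^*$ in \eqref{eq:alg}, and \eqref{eq:dist}.

\paragraph{Case 2: $\ha<a^*$.}
Let $b$ attain the minimum in \eqref{eq:alg}. Then $b\le\ha$ and $\int_b^{\ha}g=V\lambda(b)$. Apply Lemma~\ref{lem:key} with $(b_1,a,b_2)=(b,\ha,a^*)$ and $(\lambda_1,\lambda_2)=(\lambda(b),\Lambda)$. Its hypotheses hold by the definition of $\lambda(b)$ and by \eqref{eq:dist}. Together with \eqref{eq:band}, it gives $R_F(\ha)\le\int_{\ha}^{a^*}(2\eps-g)\le V\Lambda$.

The statement for clustered distributions now follows from \eqref{eq:clustered} and Lemma~\ref{lem:conc}.
\end{proof}

We next remove the need to know $\beta$. If $a_-=a_+$, order that point. Otherwise use the hedged order with $\omega(u)=u^{\hat s}$, where $\hat s$ is the point of $[0,1]$ nearest to
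\[
\frac{\log(a_+-a_-)}{\log\eps}-\frac1{\sqrt{\log(1/\eps)}} .
\]

\begin{theorem}\label{thm:adapt}
Fix $\beta,\gamma,\zeta$ and let $\eps\to0$. On $E_\eps$, this algorithm has regret at most $(\kappa_s+o(1))\,\eps^{1+s}/\gamma$, uniformly over $(\beta,\gamma,\zeta)$-clustered distributions.
\end{theorem}

\begin{proof}
Assume $2\eps\le u_0$. Since $a^*\in[a_-,a_+]$, we may also assume $a_-<a_+$. Applying \eqref{eq:dist} with the modulus $u^s$ gives $a_+-a_-\le2(2\eps)^s/\gamma$. Hence $\hat s\ge s-o(1)$.

Suppose $\hat s\le s$. Theorem~\ref{thm:hp} holds on $E_\eps$ for all moduli at once, so the regret is at most
\[
\kappa_{\hat s}\,\eps^{1+\hat s}\,(2\eps)^{s-\hat s}/\gamma\le2^{s-\hat s}\kappa_s\,\eps^{1+s}/\gamma .
\]
Suppose instead $\hat s>s$. Then $a_+-a_-<\eps^s\exp(-\sqrt{\log(1/\eps)})$. By \eqref{eq:band}, any order in $[a_-,a_+]$ has regret at most $2\eps(a_+-a_-)=o(\eps^{1+s})$.
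\end{proof}

Taking $\eps=\eps_n$ from Lemma~\ref{lem:conc} proves the upper bound on $\cQ^*$ in Theorem~\ref{thm:main}(a). For SAA, the event $E_\eps$ gives $G_n(q-\eps)<q<G_n(q+\eps)$, so $|G_n^{-1}(q)-q|\le\eps$. By \eqref{eq:box} its regret is at most $\eps^{1+s}/\gamma$, which proves the upper bound on $\cQ^{\SAA}$.

\section{Expectation Upper Bounds}\label{sec:exp}

\begin{theorem}\label{thm:exp}
Fix $q,\beta,\gamma,\zeta$. For every $\eta>0$, there are an algorithm and a constant $c>0$ such that
\[
\bE[R_F(\ha)]\le(M_s+\eta+o(1))\,r_n+L(a^*)\,O(e^{-cn}),
\]
uniformly over $(\beta,\gamma,\zeta)$-clustered $F$. SAA satisfies the same bound with $S_s$ in place of $M_s$.
\end{theorem}

Since $L(a^*)\le L(0)\le q\mu$, this gives the upper bounds in Theorem~\ref{thm:main}(b). The mean enters only through an exponentially small term, compared with a term of order $\mu/n$ in \citet{chen2024}.

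\paragraph{The Gaussian problem.}
A \textit{shape} is a bounded nondecreasing function $T$ on $(-K,K)$, extended to $\bR$ by its limits at $\pm K$. A point $\theta\in(-K,K)$ is a \textit{center} of $T$ if $|T(u)-T(\theta)|\le|u-\theta|^s$ for all $u$. Shapes that agree almost everywhere have the same centers. In analogy with \eqref{eq:regret}, define the loss
\[
D_T(a,\theta)=\int_\theta^K(a-T(u))_+\,du+\int_{-K}^\theta(T(u)-a)_+\,du .
\]
It is convex and $2K$-Lipschitz in $a$, and it vanishes at $a=T(\theta)$.

Let $\theta$ have a finitely supported prior on the centers, and suppose we observe $Y=\theta+\xi$. For $m=\bE[\theta\mid Y]$ we have the identity $D_T(a,\theta)=D_T(a,m)+\int_m^\theta(T(u)-a)\,du$. The term $a(\theta-m)$ has conditional mean zero, so the Bayes action is $T(m)$ and the Bayes risk is $\bE\int_m^\theta T$. Thus \emph{$M_s$ is the supremum of these Bayes risks}.

The analogue of SAA is the action $T(Y)$. After translating so that $\theta=0$ and $T(0)=0$, its risk is
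\begin{equation}\label{eq:rho}
\rho(T):=\bE\int_0^\xi(T(\xi)-T(u))\,du=\int_0^\infty\big(T(u)-T(-u)\big)\big(u\phi(u)-\bPhi(u)\big)\,du .
\end{equation}
The ratio $u\phi(u)/\bPhi(u)$ is strictly increasing, so the last factor changes sign once, at a point $t_0\approx0.752$. Among nondecreasing $T$ on $\bR$ with $|T(u)|\le|u|^s$, it follows that
\begin{equation}\label{eq:Tstar}
\rho(T)\le S_s,\quad\text{with equality exactly when }T(u)=T^*(u):=\operatorname{sgn}(u)\,|u|^s\,\bI(|u|>t_0)\text{ a.e.}
\end{equation}
In particular $M_s\le S_s<\infty$.

We need two lemmas. The first gives one rule that is nearly minimax for every shape and is stable under errors in the shape.

\begin{lemma}\label{lem:rule}
Fix $J\ge1$, $K=3J$ and $\eta>0$. There is a measurable map $d:L^1(-K,K)\times\bR\to\bR$ such that:
\begin{enumerate}
\item[(i)] $d(T+c,y)=d(T,y)+c$ for constants $c$, and $d$ is Lipschitz in $T$, uniformly in $y$;
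\item[(ii)] $\bE\,D_T(d(T,\theta+\xi),\theta)\le M_s+\eta$ for every shape $T$ and every center $\theta\in[-2J,2J]$ of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to define $d$ on functions with mean zero and then extend it by (i). Let $\mathcal G$ be the set of pairs $(T,\theta)$ in (ii) for which $T$ has mean zero. Such $T$ satisfy $|T|\le4K$.

The set $\mathcal G$ is compact in $L^1\times\bR$. Indeed, by Helly's selection theorem, any sequence in $\mathcal G$ has a subsequence with $T_k\to T$ pointwise, $\theta_k\to\theta$ and $T_k(\theta_k)\to c$. Then $|T(u)-c|\le|u-\theta|^s$ for all $u$, so $\theta$ is a center of $T$. Let $\mathcal S$ be the compact set of shapes that occur in $\mathcal G$, and let $\Theta(T)=\{\theta:(T,\theta)\in\mathcal G\}$.

For a measurable $f:\bR\to[-4K,4K]$, the risk $\bE\,D_T(f(\theta+\xi),\theta)$ is Lipschitz on $\mathcal G$, with a constant that does not depend on $f$. This holds because $D$ is bounded and Lipschitz in $(T,\theta)$, and the law of $\theta+\xi$ is Lipschitz in total variation.

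Fix $T\in\mathcal S$ and a finite net of $\Theta(T)$. Every prior on the net has Bayes risk at most $M_s$. By the minimax theorem for finite parameter sets, some rule $f_T$ with values in $[-4K,4K]$ has risk at most $M_s+\eta/3$ on the net. Convexity lets us take $f_T$ nonrandomized. If the net is fine enough, its risk is at most $M_s+2\eta/3$ on all of $\Theta(T)$. By compactness of $\mathcal G$, every point of $\Theta(T')$ is close to $\Theta(T)$ when $T'$ is close to $T$. Hence there is $b_T>0$ such that $f_T$ has risk at most $M_s+\eta$ at every $(T',\theta')\in\mathcal G$ with $\|T'-T\|_1<b_T$.

Cover $\mathcal S$ by finitely many of these open balls, centered at $T_1,\dots,T_k$. Let $w_j(T)=(b_{T_j}-\|T-T_j\|_1)_+$, and let $w_*>0$ be the minimum of $\sum_jw_j$ on $\mathcal S$. Define
\[
d(T,y)=\frac{\sum_jw_j(T)f_{T_j}(y)}{\max\{\sum_jw_j(T),\,w_*\}} .
\]
This map is Lipschitz in $T$, uniformly in $y$. For $T\in\mathcal S$, it is a convex combination of rules whose risk on $\Theta(T)$ is at most $M_s+\eta$. Convexity of the loss gives (ii).
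\end{proof}

The second lemma controls unlikely events. From now on, $h=\sigma/\sqrt n$, so that $r_n=h^{1+s}/\gamma$.

\begin{lemma}\label{lem:tail}
Fix $J\ge0$, and suppose $\ha$ always lies in $[\hF^{-1}(q-Jh),\hF^{-1}(q+Jh)]$. Then for large $n$, uniformly over clustered $F$ and events $B$,
\[
\bE[R_F(\ha)\bI_B]\le C_q(1+J)^2\,r_n\sqrt{\Pr[B]}+L(a^*)\,O(e^{-cn}),
\]
where $C_q$ depends only on $q$, and $c=u_0^2/4$.
\end{lemma}

\begin{proof}
Let $u_\pm=G_n^{-1}(q\pm Jh)$ and $X=\max_\pm|u_\pm-q|/h$. Then $X\le J+\sup_u|G_n(u)-u|/h$. The DKW inequality \citep{massart1990} states that $\Pr[\sup_u|G_n(u)-u|\ge x]\le2e^{-2nx^2}$. It gives $\bE[X^{2+2s}]\le C_q^2(1+J)^4$, and also $\Pr[hX\ge u_0]\le2e^{-nu_0^2/2}$ once $Jh\le u_0/2$.

If $hX<u_0$, then $R_F(\ha)\le r_nX^{1+s}$ by \eqref{eq:box}. The Cauchy--Schwarz inequality yields the first term.

For the event $hX\ge u_0$, note that \eqref{eq:loss} gives $L(a^*)\ge q(1-u_+)(\ha-a^*)$ and $L(a^*)\ge(1-q)u_-(a^*-\ha)$. Hence
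\[
R_F(\ha)\le|\ha-a^*|\le\frac{L(a^*)}{\sigma^2}\Big(\frac1{u_-}+\frac1{1-u_+}\Big).
\]
The $k$th uniform order statistic has inverse second moment $\frac{n(n-1)}{(k-1)(k-2)}$. So the sum in parentheses has bounded second moment, and Cauchy--Schwarz yields the second term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $T_F(u)=\gamma h^{-s}(F^{-1}(q+hu)-a^*)$. By \eqref{eq:clustered}, $|T_F(u)|\le|u|^s$ for $|u|<u_0/h$. This range contains any fixed interval once $n$ is large.

\paragraph{The algorithm.}
Fix $J\ge4$ and $K=3J$, and take $d$ from Lemma~\ref{lem:rule} with accuracy $\eta/2$. Draw $Y$ uniformly from $[-J,J]$, independently of the data. Form the observed shape
\[
\tilde T(u)=\gamma h^{-s}\,\hF^{-1}\big(q+h(u-Y)\big),\qquad u\in(-K,K).
\]
Order the projection of $h^sd(\tilde T,Y)/\gamma$ onto $[\hF^{-1}(q-Jh),\hF^{-1}(q+Jh)]$.

\paragraph{Coupling with the Gaussian problem.}
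The process $\sqrt n(G_n^{-1}(u)-u)$ converges weakly in the uniform norm to a Brownian bridge \citep[Ch.~3]{shorack1986}. Let $\xi$ be the increasing transformation of $G_n^{-1}(q)$ that is exactly standard normal. Then
\[
e_n:=\sup_{|v|\le4J}\left|\frac{G_n^{-1}(q+hv)-q}h-v-\xi\right|\to0\quad\text{in probability},
\]
and neither $\xi$ nor $e_n$ depends on $F$. Put $\theta=Y-\xi$ and $T_\theta(u)=T_F(u-\theta)$ on $(-K,K)$. For $|\theta|\le2J$, the function $T_\theta$ is a shape with center $\theta$, and it is determined by $F$ and $\theta$.

Let $A$ be the event that $|\xi|\le\sqrt J$ and $e_n\le1$. On $A$ we have $|\theta|\le J+\sqrt J\le2J$, and the function $\hat T=\tilde T-\gamma h^{-s}a^*$ satisfies
\[
T_F(u-\theta-e_n)\le\hat T(u)\le T_F(u-\theta+e_n).
\]
As $T_F$ is monotone and uniformly bounded on this range, $\|\hat T-T_\theta\|_1=O(e_n)$.

Rescale orders by $a\mapsto\gamma h^{-s}(a-a^*)$. By Lemma~\ref{lem:rule}(i), the order before projection becomes $d(\hat T,Y)$. The endpoints of the projection interval become values of $T_F$ at points within $e_n$ of $\xi\pm J$. On $A$, this interval contains $0$, because $\sqrt J+1\le J$. So projecting does not increase $D_{T_\theta}(\cdot,\theta)$. The interval also lies between the infimum and supremum of $T_\theta$, where $R_F=r_nD_{T_\theta}(\cdot,\theta)$ by \eqref{eq:regret}. Therefore, on $A$,
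\[
R_F(\ha)/r_n\le D_{T_\theta}\big(d(\hat T,Y),\theta\big)\le D_{T_\theta}\big(d(T_\theta,\theta+\xi),\theta\big)+O(e_n).
\]

\paragraph{Taking expectations.}
The pair $(\theta,\xi)$ has density at most $\phi(\xi)/(2J)$. Integrate first over $\xi$, using Lemma~\ref{lem:rule}(ii), and then over $|\theta|\le J+\sqrt J$. This gives
\[
\bE[R_F(\ha)\bI_A]/r_n\le(1+J^{-1/2})(M_s+\eta/2)+o(1).
\]
By Lemma~\ref{lem:tail}, the complement of $A$ contributes at most $C_q(1+J)^2(2\bPhi(\sqrt J)+o(1))^{1/2}r_n$, plus the exponentially small term. Choosing $J$ large proves the first claim.

\paragraph{SAA.}
Let $\xi_n=(G_n^{-1}(q)-q)/h$. By \eqref{eq:regret}, the regret of SAA equals
\begin{equation}\label{eq:saa}
r_n\int_0^{\xi_n}\big(T_F(\xi_n)-T_F(u)\big)\,du .
\end{equation}
The variable $\xi_n$ has a rescaled Beta density, which converges pointwise to $\phi$. Its law therefore converges in total variation. For fixed $K$, \eqref{eq:Tstar} then shows that the event $|\xi_n|\le K$ contributes at most $(S_s+o(1))r_n$, uniformly in $F$. Apply Lemma~\ref{lem:tail} with $J=0$ to the complement, and take $K$ large.
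\end{proof}

The comparison of $M_s$ with $S_s$ in Theorem~\ref{thm:main}(b) is proved in Appendix~\ref{app:compare}.

\section{Additive Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix a modulus $\omega$, any $n\ge1$, and $\delta\in(0,1/2)$. Let
\[
y=\sqrt{1+2\log\frac1{2\delta}}-1,\qquad\eps=\frac{\sigma^2y}{\sigma\sqrt n+2y} .
\]
There are two distributions with $\Delta_F\le\omega$ such that every algorithm, on one of them, has regret at least $\int_\eps^{3\eps/2}\omega(u)\,du$ with probability at least $\delta$.
\end{theorem}

The integral is the same as in Theorem~\ref{thm:hp}. The ratio of this radius to \eqref{eq:radius} tends to $1$ whenever $\delta\to0$ and $\log(1/\delta)=o(n\sigma^2)$. The two theorems therefore match for every modulus.

\paragraph{Reduction to a coin.}
Like \citet{chen2024}, we use CDFs that are vertical shifts of one another. Let $w<\min\{q,1-q\}$. Let $T$ be nondecreasing and left-continuous, equal to $0$ on $(-\infty,0]$ and to a constant $H$ on $(w,\infty)$. For $\theta\in[0,w]$, define $F_\theta$ by
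\begin{equation}\label{eq:family}
F_\theta^{-1}(q+u)=T(\theta+u).
\end{equation}
A sample from $F_\theta$ can be simulated, without knowing $\theta$, from a coin with heads probability $p_\theta=(q-\theta)/(1-w)$. With probability $w$, output $T$ at a uniform point of $[0,w]$. Otherwise, output $0$ on heads and $H$ on tails. So it is enough to prove lower bounds for algorithms that see $n$ tosses of this coin.

\begin{lemma}\label{lem:coin}
\begin{enumerate}
\item[(i)] Suppose $0<v\le p(1-p)\le\bar v$ for all $p\in[\bar p-b,\bar p+b]$, and let $y=b\sqrt{n\bar v}/v$. For any test between the biases $\bar p\pm b$ from $n$ tosses, the two error probabilities sum to at least $e^{-y-y^2/2}$.
\item[(ii)] Let $w=O(h)$ and $\theta=h\vartheta$, where $\vartheta$ has a fixed, finitely supported prior. For a fixed bounded loss, the Bayes risk from $n$ tosses of the coin $p_\theta$ converges to the Bayes risk from observing $\vartheta+\xi$.
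\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N$ be the number of heads. The log-likelihood ratio of $p=\bar p\pm b$ against $\bar p$ is
\[
-n\,\mathrm{KL}(\bar p\,\|\,p)+(\operatorname{logit}p-\operatorname{logit}\bar p)(N-n\bar p)\ \ge\ -\frac{nb^2}{2v}-\frac bv|N-n\bar p| .
\]
The sum of the errors is at least the expectation, under $\bar p$, of the smaller likelihood ratio. Now use Jensen's inequality, together with $\bE|N-n\bar p|\le\sqrt{n\bar v}$ and $nb^2/v\le y^2$.

(ii) By the central limit theorem, the likelihood ratios against $\vartheta=0$ converge jointly in law to $\exp(\vartheta\xi-\vartheta^2/2)$. They are uniformly integrable, because they and their limits have mean one. The Bayes risk is the expectation of a fixed Lipschitz function of these ratios, namely the infimum over actions of the weighted loss.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
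Take $w=2\eps$, which is less than $\sigma^2$. Let $H=\omega(3\eps/2)$ and
\begin{equation}\label{eq:hard}
T(u)=\begin{cases}
0,&u\le\eps/2,\\
H-\omega(2\eps-u),&\eps/2<u\le\eps,\\
\omega(u),&\eps<u\le3\eps/2,\\
H,&u>3\eps/2 .
\end{cases}
\end{equation}
We use the distributions $F_0$ and $F_{2\eps}$ from \eqref{eq:family}, whose optimal orders are $0$ and $H$.

\paragraph{Validity.}
Since $H\le2\omega(\eps)$, we have $T(\eps)\le H/2\le T(\eps+)$, so $T$ is nondecreasing. Subadditivity gives $H\le\omega(2\eps)\le\omega(u)+\omega(2\eps-u)$ for $0<u<2\eps$. Checking the four pieces, we get $T(u)\le\omega(u)$ and $H-T(2\eps-u)\le\omega(u)$ for all $u>0$. Hence $\Delta_F\le\omega$ for both distributions.

\paragraph{Regret.}
By \eqref{eq:regret},
\[
R_{F_0}(H/2)=\int_0^\eps\Big(\frac H2-T\Big)=V_\omega(\eps),\qquad
R_{F_{2\eps}}(H/2)=\int_\eps^{2\eps}\Big(T-\frac H2\Big)=V_\omega(\eps).
\]
So an order of at least $H/2$ has regret at least $V_\omega(\eps)$ under $F_0$. Any smaller order has regret at least $V_\omega(\eps)$ under $F_{2\eps}$.

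\paragraph{Testing.}
Comparing the order with $H/2$ gives a test between the two coins. For $\theta\in[0,2\eps]$,
\[
(1-2\eps)^2p_\theta(1-p_\theta)=(q-\theta)(1-q-2\eps+\theta)\in[\sigma^2-2\eps,\ \sigma^2].
\]
Lemma~\ref{lem:coin}(i) applies with $b=\eps/(1-2\eps)$. Its parameter is $\sqrt n\,\sigma\eps/(\sigma^2-2\eps)$, which equals our $y$. One of the two errors therefore has probability at least $\frac12e^{-y-y^2/2}=\delta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}(a) and (b)]
Take $\omega(u)=u^s/\gamma$, so that $\Delta_F\le\omega$ implies clustering and $V_\omega(zh)=\kappa_sz^{1+s}r_n$.

\paragraph{High probability, any algorithm.}
If $\delta\to0$, apply Theorem~\ref{thm:lower} with $2\delta$ in place of $\delta$. Its radius is asymptotic to $z_\delta h$, as required. If $\delta$ is fixed, use \eqref{eq:hard} with $\eps=zh$, where $0<z<z_\delta$. By Lemma~\ref{lem:coin}(ii), the smallest average testing error tends to $\bPhi(z)>\delta$. Now let $z\uparrow z_\delta$.

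\paragraph{The case $\beta=0$.}
Stack $k$ copies of \eqref{eq:hard}, by setting $T_k(u)=\sum_{j=0}^{k-1}T(u-2j\eps)$ and $w=2k\eps$. Use the shifts $\theta_j=2j\eps$ for $j=0,\dots,k$. Each full copy rises by $H\le2\eps/\gamma$, and $\omega$ is linear. Hence $|T_k(\theta_j+u)-T_k(\theta_j)|\le|u|/\gamma$, and every $F_{\theta_j}$ is clustered.

Under $F_{\theta_j}$, an order with regret below $V_\omega(\eps)$ is strictly closer to $jH$ than to any other of $0,H,\dots,kH$. Such an order identifies $j$. With $\eps=zh$ and a uniform prior on $j$, Lemma~\ref{lem:coin}(ii) shows that the smallest identification error tends to $\frac{2k}{k+1}\bPhi(z)$. For any $z<z_{\delta/2}$, this exceeds $\delta$ when $k$ is large.

\paragraph{High probability, SAA.}
Put masses $q-\eps$, $2\eps$ and $1-q-\eps$ at $0$, $\omega(\eps)$ and $2\omega(\eps)$. Then $\Delta_F\le\omega$. SAA has regret $\eps\,\omega(\eps)$ with probability
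\[
\Pr[G_n(q-\eps)\ge q]+\Pr[G_n(q+\eps)<q].
\]
Take $\eps=(1-\eta)z_{\delta/2}h$ with $\eta\in(0,1)$. For fixed $\delta$, this probability tends to $2\bPhi((1-\eta)z_{\delta/2})>\delta$. For $\delta\to0$, note that it is the sum of the errors of a test between the biases $q\pm\eps$. By Lemma~\ref{lem:coin}(i), it is at least $\delta^{(1-\eta)^2+o(1)}>\delta$. Now let $\eta\to0$.

\paragraph{Expectation.}
Fix a left-continuous shape $T$ on $(-K,K)$, normalized so that $\inf T=0$, and a finitely supported prior on its centers $\vartheta$. Apply \eqref{eq:family} to the function $u\mapsto h^sT(u/h-K)/\gamma$, with $w=2Kh$ and $\theta=h(\vartheta+K)$. These distributions are clustered by \eqref{eq:clustered}, and their means tend to $0$.

By \eqref{eq:regret}, the order $h^sa/\gamma$ has regret at least $r_nD_T(a,\vartheta)$. We may restrict $a$ to $[0,\sup T]$, where this loss is bounded. By Lemma~\ref{lem:coin}(ii), $\liminf\cR^*/r_n$ is at least the Gaussian Bayes risk. Taking the supremum over shapes and priors gives $M_s$.

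For SAA, use the same construction with $T^*+K^s$ restricted to $(-K,K)$, where $K>t_0$, and with $\vartheta=0$. By \eqref{eq:saa} and convergence in total variation,
\[
\liminf\frac{\cR^{\SAA}}{r_n}\ge\bE\left[\bI(|\xi|<K)\int_0^\xi(T^*(\xi)-T^*(u))\,du\right].
\]
The right side tends to $S_s$ as $K\to\infty$.
\end{proof}

Part (c) follows from these results by the reduction in Appendix~\ref{app:mult}. We record two further consequences.

\paragraph{A minimum sample size is necessary.}
Chen and Ma support their threshold on $n$ with simulations. Lemma~\ref{lem:coin} gives a proof that one is needed. Let $u_0\le\sigma^2/2$ and $\delta\le1/4$. For every $H>0$, the two distributions on $\{0,H\}$ with mass $q\pm u_0$ at $0$ are clustered. Ordering on the wrong side of $H/2$ costs at least $u_0H/2$. Lemma~\ref{lem:coin}(i) applies with $y=u_0\sqrt{6n}/\sigma$, so $\cQ^*=\infty$ unless $n=\Omega(\sigma^2\log(1/\delta)/u_0^2)$. By Theorem~\ref{thm:hp} with the radius \eqref{eq:radius}, this order of $n$ also suffices.

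\paragraph{The endpoint $\beta=\infty$.}
Suppose we only know that the mean is at most $\mu$. Then $\Delta_F(u)\le F^{-1}(q+u)\le\mu/(1-q-u)$, so Theorem~\ref{thm:hp} applies with $\omega\equiv1$. Conversely, for $\omega\equiv\mu/(1-q+\eps)$, the instances in Theorem~\ref{thm:lower} have mean at most $\mu$. When $\delta\to0$ and $\log(1/\delta)=o(n)$, the minimax $(1-\delta)$-quantile of additive regret is therefore asymptotic to $\mu\sqrt{q\log(1/\delta)/(2(1-q)n)}$.

\section{Conclusion}

We have found the leading minimax constants for data-driven Newsvendor on clustered distributions, and shown that SAA attains none of them. These are worst-case statements, and we do not claim that the hedged order beats SAA on every distribution. Two questions remain. For fixed $\delta$ and $\beta>0$, our bounds differ by the factor $(z_{\delta/2}/z_\delta)^{1+s}$. In expectation, we have no closed form for $M_s$, and the algorithm approaching it is built by compactness and uses $\beta$ and $\gamma$. It would be useful to have an explicit one.

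\begin{thebibliography}{99}
\bibitem[Besbes et~al.(2022)]{besbes2022} O.~Besbes, W.~Ma, and O.~Mouchtaki. Beyond IID: data-driven decision-making in heterogeneous environments. arXiv:2206.09642, 2022.
\bibitem[Besbes and Mouchtaki(2023)]{besbes2023} O.~Besbes and O.~Mouchtaki. How big should your data really be? Data-driven newsvendor: learning one sample at a time. \emph{Management Science}, 69(10), 2023.
\bibitem[Chen and Ma(2024)]{chen2024} Z.~Chen and W.~Ma. Survey of data-driven newsvendor: unified analysis and spectrum of achievable regrets. arXiv:2409.03505, 2024.
\bibitem[Donoho(1994)]{donoho1994} D.~L. Donoho. Statistical estimation and optimal recovery. \emph{Annals of Statistics}, 22(1), 1994.
\bibitem[Kumar and Mouchtaki(2026)]{kumar2026} R.~Kumar and O.~Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.
\bibitem[Levi et~al.(2007)]{levi2007provably} R.~Levi, R.~O. Roundy, and D.~B. Shmoys. Provably near-optimal sampling-based policies for stochastic inventory control models. \emph{Mathematics of Operations Research}, 32(4), 2007.
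\bibitem[Levi et~al.(2015)]{levi2015} R.~Levi, G.~Perakis, and J.~Uichanco. The data-driven newsvendor problem: new bounds and insights. \emph{Operations Research}, 63(6), 2015.
\bibitem[Lin et~al.(2022)]{lin2022} M.~Lin, W.~T. Huh, H.~Krishnan, and J.~Uichanco. Data-driven newsvendor problem: performance of the sample average approximation. \emph{Operations Research}, 70(4), 2022.
\bibitem[Lyu et~al.(2024)]{lyu2024} J.~Lyu, S.~Yuan, B.~Zhou, and Y.~Zhou. Regret optimality of sample average approximation for data-driven newsvendor problems: a general optimization perspective. arXiv:2407.04900, 2024 (revised version).
\bibitem[Ma et~al.(2024)]{ma2024} T.~Ma, K.~A. Verchand, and R.~J. Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem[Massart(1990)]{massart1990} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3), 1990.
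\bibitem[Reeve(2024)]{reeve2024} H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.
\bibitem[Shorack and Wellner(1986)]{shorack1986} G.~R. Shorack and J.~A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.
\bibitem[Steinwart and Christmann(2011)]{steinwart2011} I.~Steinwart and A.~Christmann. Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli}, 17(1), 2011.
\bibitem[van~der Vaart(1998)]{vaart1998} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem[Yang and Yuan(2026)]{yang2026} H.~Yang and M.~Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

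The first radius is the DKW inequality. For the second, we use a classical martingale argument; \citet{reeve2024} proves local DKW inequalities in a similar way.

The process $X(u)=(1-G_n(u))/(1-u)$ is a martingale in $u$. If $G_n(u)\le u-\eps$ for some $u\in[q,q+2\eps]$, then $X(u)\ge1+\eps/(1-q)$. Let $p=1-q-2\eps$ and $b=p\eps/(1-q)$. By Doob's inequality applied to $e^{tX}$, this event has probability at most the Chernoff bound for $\{\mathrm{Bin}(n,p)\ge n(p+b)\}$. In Bernstein's form, that bound is $e^{-A}$, where, writing $r=\eps/\sigma^2$,
\[
A=\frac{nb^2}{2p(1-p)+2b/3}=\frac{n\eps^2}{2\sigma^2}\cdot\frac{1-2qr}{1+2(1-q)r+r/3}\ge\frac{n\eps^2}{2\sigma^2}\Big(1-\frac{7r}3\Big).
\]
Let $x=\sqrt{2\log(2/\delta)/(n\sigma^2)}\le0.1$. Then $r=x(1+2x)\le1.2x$, and so
\[
A\ge(1+4x)(1-2.8x)\log(2/\delta)\ge\log(2/\delta).
\]
The other half of $E_\eps$ is symmetric, and a union bound finishes this case.

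If $\delta\to0$ and $\log(1/\delta)=o(n)$, the radius \eqref{eq:radius} is asymptotic to $z_{\delta/2}\sigma/\sqrt n$. If $\delta$ is fixed, Donsker's theorem gives $\Pr[E_{z\sigma/\sqrt n}]\to1-2\bPhi(z)$ for each $z>0$. It then suffices to let $z$ decrease to $z_{\delta/2}$ slowly enough. \qed

\section{Comparing the Expectation Constants}\label{app:compare}

We prove the remaining claims of Theorem~\ref{thm:main}(b). If $\theta$ is a center of $T$, the action $T(m)$ has loss at most $|m-\theta|^{1+s}$, and this loss does not decrease as $m$ moves away from $\theta$.

\paragraph{Strict inequality.}
Fix a shape $T$ and a finitely supported prior on its centers. Let $N(y)$ be an atom of the prior nearest to $y$. For every atom $\theta$ we have $|N(\theta+\xi)-\theta|\le2|\xi|$. So the rule $T(N(Y))$ has risk at most
\[
\rho':=\bE|N(\theta+\xi)-\theta|^{1+s}\le4
\]
at $\theta$. Let $\rho$ be the risk of the rule $T(Y)$ at $\theta$. We claim that there is $c\in(0,1)$, depending only on $s$, such that $\rho>S_s-c$ implies $\rho'\le S_s/2$.

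If not, there are shapes $T_k$ and priors, translated so that $\theta=0$ and $T_k(0)=0$, with $\rho(T_k)\to S_s$ and $\rho_k'>S_s/2$. By Helly's theorem, we may assume $T_k\to T$ pointwise on $\bR$. Dominated convergence gives $\rho(T)=S_s$. By \eqref{eq:Tstar} and monotonicity, $T=T^*$ except possibly at $\pm t_0$.

The only center of this function is $0$. Indeed, a center $\theta\in(0,t_0)$ would require $t_0^s\le(t_0-\theta)^s$, and a center $\theta>t_0$ would require $\theta^s\le(\theta-t_0)^s$. The point $t_0$ is a discontinuity, and negative $\theta$ are symmetric. For fixed $\xi$, the centers $N_k(\xi)$ are bounded, and each of their limit points is a center of $T$. Hence $N_k(\xi)\to0$. Dominated convergence gives $\rho_k'\to0$, a contradiction.

Now use $T(N(Y))$ with probability $c/8$, and $T(Y)$ otherwise. At an atom with $\rho\le S_s-c$, the risk is at most $S_s-c/2$. At any other atom, it is at most $S_s-cS_s/16$. These bounds do not depend on the shape or the prior, so $M_s<S_s$.

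\paragraph{Positivity and the limit $\beta\to\infty$.}
Let $\psi(u)=u\bPhi(u)$, which is maximized at $t_0$. Since $-\psi'(u)=u\phi(u)-\bPhi(u)$, we have $S_s\to2\psi(t_0)$ as $s\to0$. The shape $t_0^s\bI(u>0)$ has centers $\pm t_0$, and the uniform prior on them has Bayes risk $t_0^s\psi(t_0)$. Hence $M_s\ge t_0^s\psi(t_0)>0$.

For an upper bound, fix $C\ge1$, a shape and a prior. Let $P(y)$ be the projection of $y$ onto the convex hull of the atoms within distance $C$ of $y$, with $P(y)=y$ if there are none. Consider the rule $T(P(Y))$ at an atom $\theta$. Let $\theta_-$ and $\theta_+$ be the smallest and largest atoms within distance $2C$ of $\theta$.

If $|\xi|\le C$, then $P(Y)$ lies between $\theta$ and $Y$, and it lies in $[\theta_-,\theta_+]$. Its loss is then at most that of the action $\bar T(Y)$ for the shape $\bar T$ that equals $T$ on $[\theta_-,\theta_+]$ and is extended by constants. Integrating \eqref{eq:rho} by parts, the risk of that action is
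\[
\int\psi(|u-\theta|)\,d\bar T(u)\le\psi(t_0)\big(T(\theta_+)-T(\theta_-)\big)\le\psi(t_0)(4C)^s,
\]
where the last step holds because $\theta_-$ is a center. If $|\xi|>C$, then $|P(Y)-\theta|\le2|\xi|$, and the loss is at most $4\xi^2$. Therefore
\[
M_s\le\psi(t_0)(4C)^s+4\,\bE[\xi^2\bI(|\xi|>C)].
\]
Letting $s\to0$ and then $C\to\infty$ gives $M_s\to\psi(t_0)$, and so $M_s/S_s\to1/2$. \qed

\section{Multiplicative Regret}\label{app:mult}

We prove Theorem~\ref{thm:main}(c). As Chen and Ma observe, the conditions involving $\tau$ and \eqref{eq:loss} give $L(a^*)\ge\zeta\tau$. Dividing the bounds of Sections~\ref{sec:hp} and~\ref{sec:exp} by $L(a^*)$ proves the upper bounds.

For the lower bounds, consider any hard family used for parts (a) and (b), discarding constant shapes, whose Bayes risk is zero. Its members are supported on a common interval $[0,H]$ with $0<H\to0$. They have mass $q+o(1)$ at $0$ and mass $1-q+o(1)$ at $H$.

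Fix $\tau'\in(\tau,\min\{q,1-q\}-u_0)$, and transform each sample independently. Move a sample at $0$ to $-\zeta$ with probability $\tau'/q$. Move a sample at $H$ to $2H+\zeta$ with probability $\tau'/(1-q)$. Adding $\zeta$ to all demands and orders restores nonnegativity without changing any loss, so we suppress this translation.

Let $F'$ be the transform of $F$. Its two new atoms each have mass $\tau'+o(1)$. For large $n$, the quantile function is therefore unchanged on $(q-u_0,q+u_0)$. So $F'$ is clustered and has the same $a^*\in[0,H]$. It also satisfies $F'(a^*-\zeta)\ge\tau$ and $F'(a^*+\zeta)\le1-\tau$. Its optimal loss is at most
\[
(\tau'+o(1))\big[(1-q)(\zeta+H)+q(\zeta+2H)\big]+H=\zeta\tau'+o(1).
\]

Let $\Pi$ be the projection onto $[0,H]$. Since $F'=F$ on $[0,H)$, we have $R_{F'}(a)\ge R_F(\Pi a)$. Given an algorithm for the transformed family, we obtain one for the original family: transform the samples, run the algorithm, and apply $\Pi$. This procedure turns SAA into SAA, because $\Pi$ is monotone and undoes the transformation. Each additive lower bound thus holds for the transformed family. Dividing by $\zeta\tau'+o(1)$ and letting $\tau'\downarrow\tau$ completes the proof. \qed

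\end{document}
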